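# More terms need not improve the best orthogonal approximation of a tensor

Claude

*Autonomous unpublished manuscript*

***Abstract.*** *Every real tensor has a best approximation by at most $R$ pairwise orthogonal rank-one terms. We ask whether a positive error must decrease when more terms are allowed, as it does for matrices and for CP approximations. It need not. For every order $N\ge3$ there are $\kappa>0$ and infinitely many $R$ such that, on a nonempty open set of tensors of a suitable size, the optimal error is the same positive number for every bound on the number of terms from $R$ to $R+R^{\kappa}$. The dimensions in these examples are comparable to $R$ and smaller than $R$. The proof constructs an orthonormal list of $R$ rank-one tensors whose sum lies in the span of no other such list, up to order and signs, of length at most $R+R^\kappa$.*

**Keywords** orthogonal rank, best approximation, unextendible product basis, uniqueness of decompositions

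**Mathematics Subject Classification** 15A69, 41A50, 11T22

## 1 Introduction

An orthogonal decomposition of a tensor $\mathcal A\in\mathbb R^{I_1\times\cdots\times I_N}$ expresses it as a sum of pairwise orthogonal rank-one tensors. The least possible number of terms is the orthogonal rank $\operatorname{rank}_\perp(\mathcal A)$, studied by Kolda [8]. Zeng [19] proved that the tensors of orthogonal rank at most $R$ form a closed set. Hence the minimum
$$
e_R(\mathcal A):=\min_{\operatorname{rank}_\perp(\mathcal B)\le R}\|\mathcal A-\mathcal B\|
$$
is attained, which can fail for the CP rank [4]. Zeng also gave a numerical method that projects $\mathcal A$ onto the span of an orthonormal list of rank-one tensors of prescribed length.

Anyone who is dissatisfied with the error will increase $R$. This raises the following question.

> If $e_R(\mathcal A)>0$, must $e_{R+1}(\mathcal A)<e_R(\mathcal A)$?

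For matrices the singular value decomposition gives a positive answer. For CP approximations one adds a best rank-one approximation of the residual. In the orthogonal case the new term is constrained by the old ones, but all the old terms may be changed to make room for it.

We have not found this question in the literature. Known results concern the form of a best approximation. It need not be a truncation of a decomposition of $\mathcal A$ [9, 18], and it need not inherit symmetry from $\mathcal A$ [13]. The closest work is on *unextendible product bases* [2, 5, 1]. These are incomplete orthonormal lists of rank-one tensors to which no further rank-one tensor is orthogonal. Such a list stops any method that keeps its earlier terms. It does not settle our question, since unextendible lists already exist for $3\times3$ matrices.

To control the global optimum, one needs uniqueness of a decomposition among all somewhat *longer* orthogonal decompositions. The Kruskal-type condition of [16] requires $\sum_nI_n\ge 2R+N-1$, whereas an unextendible list of length $R$ has $\sum_nI_n\le R+N-1$. Ribot [15] proves generic uniqueness at every length within the narrower class of basis-aligned two-orthogonal decompositions. Their terms belong to a full product basis. Li, Prater, Shen and Tang [10] prove uniqueness of incoherent overcomplete decompositions among those attaining the nuclear norm. A competing orthogonal decomposition need not attain that norm.

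We prove the required uniqueness for suitable unextendible lists of every order $N\ge3$. It follows that the error can stay constant over polynomially many consecutive values of $R$, on an open set of tensors. On that set, every list that actually has one of these greater lengths gives a strictly worse approximation.

Section 2 collects definitions and quoted results. Section 3 states the main theorems and derives the behaviour of the error from uniqueness. The list is constructed in Section 4, and its uniqueness is proved in Section 5. Section 6 records what remains open.

### Notation

Vectors are written $\mathbf u,\mathbf v,\ldots$, matrices $\mathbf G,\mathbf H,\ldots$, and tensors $\mathcal A,\mathcal B,\ldots$. The norm $\|\cdot\|$ is Euclidean. The spectral norm $\|\mathcal A\|_\sigma$ is the maximum of $\langle\mathcal A,\mathcal V\rangle$ over unit rank-one tensors $\mathcal V$. We write $\circledast$ for the Hadamard product and $\preceq$ for the semidefinite order. The order $N$ is fixed. Constants, including those in $O(\cdot)$, depend only on $N$, and the prime $p$ below is sufficiently large.

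## 2 Preliminaries

### 2.1 Lists and approximation errors

An *$r$-list* is an orthonormal list of $r$ rank-one tensors. For $1\le r\le\prod_nI_n$, let $d_r(\mathcal A)$ be the least distance from $\mathcal A$ to the span of an $r$-list. The $r$-lists form a nonempty compact set, so this minimum is attained. Each $d_r$ is $1$-Lipschitz, and
$$
e_R(\mathcal A)=\min_{r\le R}d_r(\mathcal A).\tag{1}
$$

### 2.2 Facts from number theory

We use four classical results.

**(F1) Character sums** [11, Chapter 5]. Let $D$ be a coset of a subgroup of bounded index $q$ in $\mathbb F_p^*$. Then $\sum_{x\in D}e^{2\pi ix/p}=O(\sqrt p)$. By Weil's bound, for $j\le3$ and distinct $s_1,\ldots,s_j\in\mathbb F_p$,
$$
|(s_1+D)\cap\cdots\cap(s_j+D)|=p/q^j+O(\sqrt p).
$$

**(F2) Chebotarëv's theorem** [17]. Every square submatrix of $(e^{2\pi ist/p})_{s,t\in\mathbb F_p}$ is invertible.

**(F3) Quartic periods** [3, Section 4.2]. Let $p=a_0^2+b_0^2\equiv1\pmod 8$ with $a_0\equiv-1\pmod4$. Let $Q_0$ be the group of nonzero fourth powers, and let $Q_j=g^jQ_0$ for a primitive root $g$. Put $\eta_j=\sum_{x\in Q_j}\cos(2\pi x/p)$, with $j$ taken modulo $4$. Then
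$$
\{1+4\eta_0,\,1+4\eta_2\}=\{\sqrt p\,(1\pm2\gamma)\},\qquad
\{1+4\eta_1,\,1+4\eta_3\}=\{\sqrt p\,(-1\pm2\beta)\},
$$
where $\beta,\gamma>0$, $2\gamma^2=1+a_0/\sqrt p$ and $2\beta^2=1-a_0/\sqrt p$.

**(F4) Hecke's theorem** [7]. Every open sector of the complex plane contains infinitely many Gaussian primes from each invertible residue class modulo a fixed positive integer.

## 3 Properties of the approximation error

We begin with two elementary cases in which the error does decrease.

**Proposition 3.1.** *Let $e_R(\mathcal A)>0$. Suppose that a best approximation $\mathcal B$ has an orthogonal decomposition with at most $R$ terms whose factors in some mode are linearly independent. Then $e_{R+1}(\mathcal A)<e_R(\mathcal A)$.*

*Proof.* Write the terms as $\mathbf u_s\otimes\mathcal W_s$, with the $\mathbf u_s$ independent. Extend the $\mathbf u_s$ to a basis, and let $(\mathbf z_j)$ be the dual basis. A tensor $\sum_j\mathbf z_j\otimes\mathcal X_j$ is orthogonal to all the terms exactly when $\mathcal X_s\perp\mathcal W_s$ for all $s$. The orthogonal complement of the rank-one tensor $\mathcal W_s$ is spanned by rank-one tensors. Hence so is the orthogonal complement of the terms.

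By optimality, this complement contains $\mathcal A-\mathcal B\neq0$. It therefore contains a rank-one tensor that is not orthogonal to $\mathcal A-\mathcal B$. Adding a suitable multiple of that tensor to $\mathcal B$ lowers the error. ∎

**Proposition 3.2.** *If $e_R(\mathcal A)>0$ and $M=\binom{R+N-2}{N-1}$, then $e_{M+1}(\mathcal A)<e_R(\mathcal A)$.*

*Proof.* We claim that a sum of $R$ rank-one tensors has at most $M$ nonzero coordinates in some orthonormal basis of rank-one tensors. This is clear for $N=1$.

For $N>1$, choose an orthonormal basis $(\mathbf q_i)$ of $\mathbb R^{I_1}$ such that the first factor of the $j$th term lies in the span of the $\mathbf q_i$ with $i\le j$. The $i$th slice has rank at most $R-i+1$ for $i\le R$, and vanishes for $i>R$. Apply induction to each slice and use $\sum_{j=1}^R\binom{j+N-3}{N-2}=M$.

Now take such a basis for a best approximation $\mathcal B$, and correct one coordinate in which $\mathcal B$ differs from $\mathcal A$. ∎

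Our uniqueness theorem is proved in Sections 4 and 5.

**Theorem 3.3.** *For every $N\ge3$ there is $\kappa\in(0,1)$ such that the following holds for infinitely many $R$. There are dimensions $I_1,\ldots,I_N>R/(2N)$ with*
$$
R=1+\sum_{n=1}^N(I_n-1),
$$
*and an $R$-list $(\mathcal U_s)$ in $\mathbb R^{I_1\times\cdots\times I_N}$ with the following property. Up to order and signs, it is the only $r$-list with $r\le R+R^\kappa$ whose span contains $\mathcal B=\sum_s\mathcal U_s$.*

For given dimensions, no shorter list can have this property, because every shorter list can be extended [5, Lemma 1]. The answer to our question follows.

**Theorem 3.4.** *Take $R$ sufficiently large in Theorem 3.3, and put $k=\lfloor R^\kappa\rfloor$. There is an open ball centred at $\mathcal B$ in which every tensor $\mathcal A$ has the following properties.*

1. *$e_{R-1}(\mathcal A)>e_R(\mathcal A)=e_{R+1}(\mathcal A)=\cdots=e_{R+k}(\mathcal A)$.*
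2. *$d_r(\mathcal A)>d_R(\mathcal A)$ for $R<r\le R+k$.*
3. *Either $\operatorname{rank}_\perp(\mathcal A)=R$ or $\operatorname{rank}_\perp(\mathcal A)>R+k$.*

*Moreover, $e_R(\mathcal A)>0$ on an open subset of the ball of full measure.*

*Proof.* By Theorem 3.3 and compactness,
$$
\rho:=\min\{d_r(\mathcal B):r\le R+k,\ r\ne R\}>0.
$$
If $\|\mathcal A-\mathcal B\|<\rho/2$, then $d_r(\mathcal A)>\rho/2>d_R(\mathcal A)$ for all these $r$. Together with (1), this gives the three properties.

The set on which $e_R$ vanishes is closed. It consists of tensors of rank at most $R$, so its dimension is at most $R\,(1+\sum_n(I_n-1))=R^2$. For large $R$ this is less than $\prod_nI_n$. ∎

Property 2 applies to any method that returns a projection onto a list of prescribed length, including that of [19]. Near $\mathcal B$, every list of length $R+1,\ldots,R+k$ leaves an error greater than $\rho/2$. The error for the best list of length $R$ is at most $\|\mathcal A-\mathcal B\|$, which can be arbitrarily small.

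## 4 Construction of the list

We take $R=p$ prime and index the list by $\mathbb F_p$. We first construct a list with cyclic symmetry and then perturb it slightly.

### 4.1 A cyclic list

The construction adapts the quadratic residue construction of DiVincenzo, Mor, Shor, Smolin and Terhal [5]. We use quartic residues so that different modes share frequencies. This gives the lower bound in Lemma 4.1.

By (F4), there are infinitely many primes $p=a_0^2+b_0^2$ with
$$
a_0+b_0i\equiv-1\pmod{4(N-2)},\qquad 0.6\le a_0/\sqrt p\le0.8 .
$$
They are congruent to $1$ modulo $8$ and modulo $4(N-2)$. In (F3) we then have $2\beta<1$ and $1/3\le\beta/\gamma\le1/2$. In particular, $\eta_1,\eta_3<0$.

For a coset $F=-F$ of a subgroup of $\mathbb F_p^*$, put
$$
\phi_F(d)=\frac1{|F|}\sum_{x\in F}\cos(2\pi xd/p).
$$
We choose a partition $D_1,\ldots,D_N$ of $\mathbb F_p^*$ and functions $\psi_n$ such that $\psi_n$ equals a negative constant $-\alpha_n$ on $D_n$.

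- Take $D_1=Q_1$, $D_2=Q_3$ and $\psi_1=\psi_2=\phi_{Q_0}$.
- If $N=3$, take $D_3=Q_0\cup Q_2$. Choose $j\in\{1,3\}$ so that $\eta_j-\eta_{j+2}$ and $\eta_0-\eta_2$ have opposite signs. Put
$$
\psi_3=w\phi_{Q_0}+(1-w)\phi_{Q_j},\qquad w=\frac{\beta}{\beta+\gamma}\in\left[\tfrac14,\tfrac13\right].
$$
By (F3), its value on both $Q_0$ and $Q_2$ is $((2w-1)\sqrt p-1)/(p-1)<0$.
- If $N\ge4$, let $D_3,\ldots,D_N$ be the cosets of the subgroup of index $2(N-2)$ that lie in $Q_0\cup Q_2$. Take $\psi_n=\phi_F$ for a coset $F$ of that subgroup with $\phi_F<0$ on $D_n$. Such a coset exists because $\sum_F|F|\phi_F(d)=-1$ for $d\ne0$.

Put $I_n=|D_n|+1$ and $\Gamma_n(s)=s+D_n$. Then $I_n>p/(2N)$ and $\sum_n(I_n-1)=p-1$. Since $D_n=-D_n$, the sets $\Gamma_n(s)$ are the neighbourhoods of a graph on $\mathbb F_p$. Each $D_n$ is a coset of a proper subgroup of bounded index, so (F1) gives
$$
|\Gamma_n(s)\setminus(\Gamma_n(a)\cup\Gamma_n(b))|\ge I_n/5\qquad(a,b\neq s).\tag{2}
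$$

The function $\psi_n+\alpha_n$ has nonnegative Fourier coefficients, exactly $I_n$ of which are positive. Hence there are unit vectors $\mathbf u_s^{(n)}\in\mathbb R^{I_n}$ with
$$
\langle\mathbf u_s^{(n)},\mathbf u_t^{(n)}\rangle=\frac{\psi_n(s-t)+\alpha_n}{1+\alpha_n}.
$$
By construction and (F2),
$$
\mathbf u_s^{(n)}\perp\mathbf u_t^{(n)}\ \text{ for }t\in\Gamma_n(s),\qquad\text{and any $I_n$ of the $\mathbf u_s^{(n)}$ are independent.}\tag{3}
$$
Thus the tensors $\mathcal U_s=\otimes_n\mathbf u_s^{(n)}$ form a $p$-list.

The *zero set* of a nonzero vector $\mathbf z$ in mode $n$ is $\{s:\mathbf z\perp\mathbf u_s^{(n)}\}$. By (3) it has at most $I_n-1$ elements. The zero sets of the factors of a rank-one tensor therefore cannot cover $\mathbb F_p$. So **no rank-one tensor is orthogonal to all the $\mathcal U_s$**.

For the estimates, we merge the modes $3,\ldots,N$ and write
$$
\mathbf x_s^{(1)}=\mathbf u_s^{(1)},\qquad \mathbf x_s^{(2)}=\mathbf u_s^{(2)},\qquad \mathbf x_s^{(3)}=\otimes_{n\ge3}\mathbf u_s^{(n)}.
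$$
For $n=1,2,3$, let $\mathbf f^{(n)}$ be the unit vector in the direction of $\sum_s\mathbf x_s^{(n)}$. The Gram matrices are circulant, so
$$
\mathbf x_s^{(n)}=\tau_n\mathbf f^{(n)}+\mathbf h_s^{(n)},\qquad \mathbf h_s^{(n)}\perp\mathbf f^{(n)},
$$
where $\tau_n^2>0$ is the mean entry of the Gram matrix. By (F1), $\tau_n^2=O(p^{-1/2})$. Let $\mathbf H_n$ be the Gram matrix of the $\mathbf h_s^{(n)}$.

**Lemma 4.1.** *All entries of $\mathbf H_n-\mathbf I$ are $O(p^{-1/2})$. Moreover, $\mathbf H_n\prec5\mathbf I$, and $\mathbf H_l\circledast\mathbf H_n\succ\frac1{30}\mathbf I$ for $l\ne n$.*

*Proof.* The first statement follows from (F1).

Consider a circulant matrix with unit diagonal whose other entries are $O(1/p)$ and depend only on the coset of $s-t$ modulo a subgroup of bounded index. By (F1), its eigenvalues at nonzero frequencies are $1+O(p^{-1/2})$. We use this observation twice.

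The matrix $\boldsymbol\Phi=(\phi_{Q_0}(s-t))$ is $4p/(p-1)$ times an orthogonal projection, and it annihilates constant vectors. We have $\frac15\boldsymbol\Phi\preceq\mathbf H_n\prec5\mathbf I$. For an unmerged mode this is immediate from the definition of $\psi_n$. For the merged mode, when $N\ge4$, it follows from the observation.

The observation also applies to $\boldsymbol\Phi\circledast\boldsymbol\Phi$, whose eigenvalue at frequency zero is at least $1$. By the Schur product theorem,
$$
\mathbf H_l\circledast\mathbf H_n\succeq\tfrac1{25}\boldsymbol\Phi\circledast\boldsymbol\Phi\succ\tfrac1{30}\mathbf I.\qquad∎
$$

### 4.2 A dual certificate

For a unit rank-one tensor $\mathcal V$, put $\Delta(\mathcal V)=\min_{s,\pm}\|\mathcal V\pm\mathcal U_s\|$. The next lemma provides an approximate dual certificate. The idea, including the division into near and far regions, is as in [10]. Our factors do not satisfy the hypotheses there, because of their common components $\tau_n\mathbf f^{(n)}$.

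**Lemma 4.2.** *There are constants $c,C>0$ and a tensor $\mathcal Y$ such that $\langle\mathcal Y,\mathcal U_s\rangle=1$ for all $s$, and*
$$
\langle\mathcal Y,\mathcal V\rangle^2\le1+C/p-c\,\Delta(\mathcal V)^2\tag{4}
$$
*for every unit rank-one tensor $\mathcal V$.*

*Proof.* Let $\ell_1\ge1/30$ be the common row sum of $\mathbf H_2\circledast\mathbf H_3$, and define $\ell_2,\ell_3$ similarly. Regard the following tensor as a trilinear form:
$$
\begin{aligned}
\mathcal Y_0=\sum_t\Big(&\mathbf h_t^{(1)}\otimes\mathbf h_t^{(2)}\otimes\mathbf h_t^{(3)}+\frac{\tau_1}{\ell_1}\mathbf f^{(1)}\otimes\mathbf h_t^{(2)}\otimes\mathbf h_t^{(3)}\\
&+\frac{\tau_2}{\ell_2}\mathbf h_t^{(1)}\otimes\mathbf f^{(2)}\otimes\mathbf h_t^{(3)}+\frac{\tau_3}{\ell_3}\mathbf h_t^{(1)}\otimes\mathbf h_t^{(2)}\otimes\mathbf f^{(3)}\Big).
\end{aligned}
$$
By Lemma 4.1, the first of the four sums has spectral norm at most $5$. The others have spectral norm $O(p^{-1/4})$. The same lemma gives
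$$
\begin{aligned}
\mathcal Y_0(\cdot,\mathbf x_s^{(2)},\mathbf x_s^{(3)})
&=\tau_1\mathbf f^{(1)}+\sum_t\Big(\mathbf H_2\circledast\mathbf H_3+\frac{\tau_2^2}{\ell_2}\mathbf H_3+\frac{\tau_3^2}{\ell_3}\mathbf H_2\Big)_{st}\mathbf h_t^{(1)}\\
&=\mathbf x_s^{(1)}+O(p^{-1/2})
\end{aligned}\tag{5}
$$
and
$$
\big\|\mathcal Y_0(\mathbf x_s^{(1)},\cdot,\cdot)-\mathbf x_s^{(2)}\otimes\mathbf x_s^{(3)}\big\|_\sigma=O(p^{-1/4}).\tag{6}
$$
Both estimates also hold with the modes permuted. The number $\lambda=\langle\mathcal Y_0,\mathcal U_s\rangle=1+O(p^{-1/2})$ is independent of $s$, since the $\mathbf H_n$ are circulant. Put $\mathcal Y=\mathcal Y_0/\lambda$, and write $\mathcal V=\mathbf v^{(1)}\otimes\mathbf v^{(2)}\otimes\mathbf v^{(3)}$ with unit factors.

*Near region.* Suppose that $\Delta(\mathcal V)=\|\mathcal V-\mathcal U_s\|\le\theta_0$, where $\theta_0$ is a small constant. The case of $-\mathcal U_s$ is the same. Choose the signs of the factors so that the angles $\theta_n$ between $\mathbf v^{(n)}$ and $\mathbf x_s^{(n)}$ are acute. Then $\theta^2=\sum_{n=1}^3\sin^2\theta_n$ is comparable to $\Delta(\mathcal V)^2$. Split each $\mathbf v^{(n)}$ into its components along and orthogonal to $\mathbf x_s^{(n)}$. By (5) and (6),
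$$
|\langle\mathcal Y_0,\mathcal V\rangle|\le\lambda e^{-\theta^2/2}+O(p^{-1/2}\theta+p^{-1/4}\theta^2+\theta^3)\le\lambda-\theta^2/4+O(1/p).
$$
This gives (4).

*Far region.* Let $J=\{s:|\langle\mathbf v^{(1)},\mathbf h_s^{(1)}\rangle|\ge p^{-1/6}\}$. Then $|J|\le5p^{1/3}$, so the principal submatrices of $\mathbf H_2$ and $\mathbf H_3$ on $J$ have operator norm at most $1+O(p^{-1/6})$. Apply the Cauchy–Schwarz inequality separately on $J$ and on its complement. This gives
$$
|\langle\mathcal Y_0,\mathcal V\rangle|\le\max_s|\langle\mathbf v^{(1)},\mathbf h_s^{(1)}\rangle|+O(p^{-1/6}).
$$
If the left side is at least $1-\omega$, then $\mathbf v^{(1)}$ is within $O(\sqrt\omega)+o(1)$ of some $\pm\mathbf x_s^{(1)}$. By (6), it follows that $|\langle\mathcal V,\mathcal U_s\rangle|\ge1-O(\sqrt\omega)-o(1)$. For a small constant $\omega>0$, this places $\mathcal V$ in the near region. Outside that region we thus have $|\langle\mathcal Y_0,\mathcal V\rangle|<1-\omega$. This gives (4), because $\Delta(\mathcal V)^2\le2$. ∎

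### 4.3 A generic perturbation

Fix one of the original $N$ modes and omit its index. Let $\mathscr M\subset(\mathbb R^I)^p$ consist of all families $\mathbf u=(\mathbf u_a)$ satisfying (3), without normalization. These are general-position orthogonal representations of a graph, as studied in [12] and applied to unextendible lists in [1].

A linear combination of the gradients of the orthogonality equations has the form
$$
\boldsymbol\xi=(\boldsymbol\xi_a),\qquad\boldsymbol\xi_a=\sum_{b\in\Gamma(a)}\Omega_{ab}\mathbf u_b,\tag{7}
$$
where $\boldsymbol\Omega$ is symmetric and supported on the edges of the graph. By (3), $\boldsymbol\xi_a$ determines row $a$ of $\boldsymbol\Omega$. So the gradients are independent, $\mathscr M$ is a manifold, and (7) describes all its normal vectors. The symmetry of $\boldsymbol\Omega$ gives the following consequence.

**(N)** If a normal vector vanishes at all indices outside $J$, then $\boldsymbol\xi_a\in\operatorname{span}\{\mathbf u_b:b\in\Gamma(a)\cap J\}$ for every $a$.

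Call $\mathbf u\in\mathscr M$ *generic* if it lies in no nowhere dense subset of $\mathscr M$ that is semialgebraic over $\mathbb Q$. Generic points are dense by Baire's theorem.

Suppose that a system of polynomial equations and inequalities over $\mathbb Q$, with parameter $\mathbf u$, is solvable at a generic point. Then it has a solution that is a $C^1$ function of $\mathbf u$ on a neighbourhood of that point in $\mathscr M$. This follows from definable choice and $C^1$ cell decomposition [6, Chapters 6 and 7]. Below, a dot denotes the derivative along an arbitrary tangent vector of $\mathscr M$.

**Lemma 4.3.** *Let $\mathbf u$ be generic and $(K+1)\sqrt p\le I$. Let $\mathbf z_1,\ldots,\mathbf z_d$, with $2\le d\le K$, be a minimal linearly dependent family whose zero sets $Z_i$ satisfy $|Z_i|\ge I-K$. Then*
$$
|Z_1\cap\cdots\cap Z_d|\ge I-3K^2\sqrt p.
$$

*Proof.* After rescaling, the $\mathbf z_i$ solve the following system: $\sum_i\mathbf z_i=0$, any $d-1$ of them are independent, and $\mathbf z_i\perp\mathbf u_a$ for $a\in Z_i$. Keep the sets $Z_i$, and replace the $\mathbf z_i$ by a $C^1$ solution. Put $X=\operatorname{span}\{\mathbf z_i\}$.

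The space $Y=\bigcap_i\operatorname{span}\{\mathbf u_a:a\in Z_i\}$ has dimension at least $I-K^2$. For each $i$, a vector $\mathbf y\in Y$ has a unique expansion $\mathbf y=\sum_a\lambda_{ia}\mathbf u_a$ with $\lambda_{ia}=0$ outside $Z_i$. Differentiating the system gives
$$
0=\sum_i\langle\mathbf y,\dot{\mathbf z}_i\rangle=-\sum_a\Big\langle\dot{\mathbf u}_a,\sum_i\lambda_{ia}\mathbf z_i\Big\rangle .
$$
Hence the vectors $\boldsymbol\xi_a=\sum_i\lambda_{ia}\mathbf z_i\in X$ form a normal vector, and (7) defines a linear map $\mathbf y\mapsto\boldsymbol\Omega$.

If $\boldsymbol\Omega=0$, then $\lambda_{1a}=\cdots=\lambda_{da}$ for all $a$. These coefficients then vanish outside $\bigcap_iZ_i$, so the kernel has dimension at most $|\bigcap_iZ_i|$. It remains to show that the image has dimension at most $2K^2\sqrt p$.

For each $a$, the $a$th rows of the matrices in the image form a space of dimension at most $K$, because $\boldsymbol\xi_a\in X$. The sum of these dimensions is at most $Kp$. Starting from the image, repeat the following step: if some matrix in the current space has a row $b$ with at least $\sqrt p$ nonzero entries, pass to the subspace on which row $b$ vanishes.

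Each step costs at most $K$ dimensions. It also makes column $b$ vanish, so it lowers the sum of the row-space dimensions by at least $\sqrt p$. After at most $K\sqrt p$ steps, every row of every remaining matrix has fewer than $\sqrt p$ nonzero entries.

Among the vectors $\boldsymbol\xi_a$ given by the remaining matrices, choose at most $K$ that span all the others. Let $S$ be the union of the supports of the corresponding rows, so $|S|\le K\sqrt p$. Since $|S|+\sqrt p\le I$, property (3) forces every row to be supported in $S$. By symmetry, only the rows indexed by $S$ can be nonzero. The remaining space therefore has dimension at most $K^2\sqrt p$, which proves the bound on the image. ∎

**Lemma 4.4.** *Let $\mathbf u$ be generic and $s\in\mathbb F_p$. Let $\mathbf z,\mathbf z'$ be unit vectors with zero sets $Z,Z'$. Suppose that each of these sets has $I-1$ elements, omits $s$, and has at most $I/100$ elements outside $\Gamma(s)$. Then $\langle\mathbf z,\mathbf z'\rangle\neq0$.*

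*Proof.* Put $J=Z\cup Z'$. By (2),
$$
|J\cap(\Gamma(a)\cup\Gamma(b))|<I\qquad(a,b\in J).\tag{8}
$$
The sets $Z,Z'$ determine $\mathbf z,\mathbf z'$ up to sign, and determine them locally as smooth functions of $\mathbf u$. Suppose that $\mathbf z\perp\mathbf z'$. By genericity, this persists near $\mathbf u$.

Write $\mathbf z'=\sum_{a\in Z}\lambda_a\mathbf u_a$ and $\mathbf z=\sum_{a\in Z'}\lambda'_a\mathbf u_a$. Here and below, unspecified coefficients are zero. Differentiating $\langle\mathbf z,\mathbf z'\rangle=0$ shows that $(\lambda_a\mathbf z+\lambda_a'\mathbf z')_a$ is a normal vector. It vanishes outside $J$.

Since $\langle\mathbf z',\mathbf z'\rangle\ne0$, some $a\in Z\setminus Z'$ has $\lambda_a\ne0$. Fix this $a$. By (N),
$$
\mathbf z=\sum_{b\in F}\mu_b\mathbf u_b,\qquad\emptyset\ne F\subset\Gamma(a)\cap J,\qquad\mu_b\ne0\ \ (b\in F).
$$
This relation also persists near $\mathbf u$, with smooth coefficients.

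Let $\mathbf y$ be orthogonal to all $\mathbf u_b$ with $b\in F$. Then $\mathbf y\perp\mathbf z$, so $\mathbf y=\sum_{t\in Z}\nu_t\mathbf u_t$. Computing $\langle\mathbf y,\dot{\mathbf z}\rangle$ in two ways gives
$$
\sum_{b\in F}\mu_b\langle\mathbf y,\dot{\mathbf u}_b\rangle=-\sum_{t\in Z}\nu_t\langle\mathbf z,\dot{\mathbf u}_t\rangle .
$$
Thus $(\nu_t\mathbf z+\mu_t\mathbf y)_t$ is a normal vector vanishing outside $J$. If $t\notin F$ and $\nu_t\neq0$, then (N) gives an expansion of $\mathbf z$ supported in $\Gamma(t)\cap J$. By (8) and (3), it coincides with the expansion supported on $F$. Hence $F\subset\Gamma(t)$.

Fix $b\in F$. We have shown that every such $\mathbf y$ lies in the span of the $\mathbf u_t$ with $t\in F\cup(J\cap\Gamma(b))$. These vectors $\mathbf y$ and the $\mathbf u_t$ with $t\in F$ together span $\mathbb R^I$. So the $\mathbf u_t$ with $t\in J\cap(\Gamma(a)\cup\Gamma(b))$ span $\mathbb R^I$, contrary to (8). ∎

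**The final list.** In each mode, replace the cyclic family by a nearby generic family and normalize its vectors. Normalization does not change zero sets, so Lemmas 4.3 and 4.4 apply.

From now on, $\mathcal U_s$, $\mathbf x_s^{(n)}$ and $\Delta$ refer to this new list. Keep $\mathcal Y$ and $\mathbf f^{(n)}$, and let $\mathbf h_s^{(n)}$ be the component of $\mathbf x_s^{(n)}$ orthogonal to $\mathbf f^{(n)}$. Properties (2) and (3) still hold. For each $p$, we make the perturbation so small that Lemma 4.1 and (4) still hold, with larger constants in the error terms, and
$$
|\langle\mathcal Y,\mathcal U_s\rangle-1|\le1/p\qquad(s\in\mathbb F_p).\tag{9}
$$

## 5 Uniqueness of the list

Put $\mathcal B=\sum_s\mathcal U_s$. In Sections 5.1 and 5.2, the modes $3,\ldots,N$ are merged.

### 5.1 A perturbation estimate

Let $\varepsilon_0=10^{-4}$. Call a family $(\mathbf a_s^{(n)})$, with $s\in P$ and $n=1,2,3$, *regular* if its Gram matrices $\mathbf G_n$ satisfy
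$$
\max_{s,t}|(\mathbf G_n-\mathbf I)_{st}|\le\varepsilon_0,\qquad\mathbf G_n\preceq5\mathbf I,\qquad\mathbf G_l\circledast\mathbf G_n\succeq\tfrac1{60}\mathbf I\quad(l\ne n).
$$

**Lemma 5.1.** *Let $W_n$ be a subspace containing $\mathbf f^{(n)}$, and let $\Pi_n$ be the orthogonal projection onto $W_n^\perp$. Suppose that the projection of $\mathbf h_s^{(n)}$ onto $W_n$ has norm at most $\varepsilon_0$ for all $s\in P$ and all $n$. Then $(\Pi_n\mathbf x_s^{(n)})_{s\in P}$ is regular.*

*Proof.* On $P$ we have $\mathbf G_n=\mathbf H_n-\mathbf F_n$, where $\mathbf F_n\succeq0$ has entries of absolute value at most $\varepsilon_0^2$. This gives the first two conditions. By the Schur product theorem,
$$
\mathbf G_l\circledast\mathbf G_n=\mathbf H_l\circledast\mathbf H_n-\mathbf F_l\circledast\mathbf H_n-\mathbf G_l\circledast\mathbf F_n\succeq\left(\tfrac1{30}-10\varepsilon_0^2\right)\mathbf I.\qquad∎
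$$

**Lemma 5.2.** *Let $(\mathbf a_s^{(n)})$ be regular, and let $\mathbf b_s^{(n)}$ be vectors with $\mathbf b_s^{(n)}\perp\mathbf a_s^{(n)}$ for $n=2,3$. Put*
$$
\delta_s^2=\sum_n\|\mathbf b_s^{(n)}\|^2,\qquad\delta^2=\sum_s\delta_s^2,\qquad\delta_\infty=\max_s\delta_s,
$$
*and assume that $\delta_\infty(1+\delta)\le\varepsilon_0$. Let*
$$
\mathcal D=\sum_s\big(\otimes_n(\mathbf a_s^{(n)}+\mathbf b_s^{(n)})-\otimes_n\mathbf a_s^{(n)}\big),
$$
*and let $\mathcal L$ be the part of $\mathcal D$ that is linear in the $\mathbf b_s^{(n)}$. Then*
$$
\|\mathcal L\|_\sigma\le15\delta_\infty,\qquad\langle\mathcal L,\mathcal D\rangle\ge\delta^2/200.
$$

*Proof.* Write $\mathcal L=\mathcal L_1+\mathcal L_2+\mathcal L_3$, where $\mathcal L_n$ contains the $\mathbf b_s^{(n)}$. Regularity gives $\|\mathcal L_n\|_\sigma\le5\delta_\infty$ and $\|\mathcal L_n\|^2\ge\frac1{60}\sum_s\|\mathbf b_s^{(n)}\|^2$. By the orthogonality assumption and the Cauchy–Schwarz inequality,
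$$
|\langle\mathcal L_1,\mathcal L_2\rangle|=\Big|\sum_{s\neq t}\langle\mathbf b_s^{(1)},\mathbf a_t^{(1)}\rangle\langle\mathbf a_s^{(2)},\mathbf b_t^{(2)}\rangle(\mathbf G_3)_{st}\Big|\le5\varepsilon_0\delta^2.
$$
The other pairs satisfy the same bound, so $\|\mathcal L\|\ge\delta/10$.

The remainder $\mathcal D-\mathcal L$ consists of three quadratic sums and one cubic sum. Unfold each quadratic sum along its unperturbed mode, and the cubic sum along the first mode. The factor matrices in these modes have operator norm at most $\sqrt5$ and $\delta$, respectively. Therefore
$$
\|\mathcal D-\mathcal L\|\le(3\sqrt5+\delta)\,\delta_\infty\delta\le\delta/20.
$$
It follows that $\langle\mathcal L,\mathcal D\rangle\ge\|\mathcal L\|(\|\mathcal L\|-\delta/20)\ge\delta^2/200$. ∎

For small $\delta_s$, the orthogonality assumption can always be arranged. One rescales the three factors by numbers $1+O(\delta_s)$ with product $1$. This increases $\delta_s$ by at most a constant factor.

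### 5.2 A competing list shares almost all terms

**Proposition 5.3.** *There is a constant $\kappa\in(0,1/6)$ with the following property. If $r\le p+p^\kappa$ and the span of an $r$-list $(\mathcal V_t)$ contains $\mathcal B$, then that list contains $\mathcal U_s$ or $-\mathcal U_s$ for all but at most $p^{1/6}$ values of $s$.*

*Proof.* Put $k=p^\kappa$. We call a number *small* if it is $O(k^{C_0})$ for some constant $C_0$. The finitely many exponents that occur do not depend on $\kappa$. We may therefore choose $\kappa$ so that all small numbers below are at most $p^{1/6}$.

*Step 1: most terms are close.* Choose signs so that $\Delta(\mathcal V_t)=\|\mathcal V_t-\mathcal U_{s(t)}\|$ for some $s(t)$. Write $\mathcal B=\sum_t\sigma_t\mathcal V_t$ and $y_t=\langle\mathcal Y,\mathcal V_t\rangle$. Then $\sum_t\sigma_t^2=p$, and $\sum_t\sigma_ty_t\ge p-1$ by (9). Hence (4) gives
$$
\sum_t(\sigma_t-y_t)^2+c\sum_t\Delta(\mathcal V_t)^2\le r-p+O(1).
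$$
In particular, $r\ge p-O(1)$. Since $\|\mathcal Y\|_\sigma=O(1)$, changing one factor at a time shows that $|y_t-1|=O(\Delta(\mathcal V_t)+1/p)$. Consequently,
$$
\sum_t\|\sigma_t\mathcal V_t-\mathcal U_{s(t)}\|^2=O(k).
$$

Set aside the $O(k^2)$ indices $t$ with $\|\sigma_t\mathcal V_t-\mathcal U_{s(t)}\|>c_1/\sqrt k$, where $c_1>0$ is a suitably chosen constant. By orthogonality, the remaining indices have distinct values $s(t)$. Let $P_0$ be the set of these values, and put $\mathcal T_{s(t)}=\sigma_t\mathcal V_t$. Comparing the two expansions of $\mathcal B$ shows that
$$
\mathcal E_0=\sum_{s\in P_0}(\mathcal T_s-\mathcal U_s)
$$
is a sum of $O(k^2)$ rank-one tensors, each of norm $O(\sqrt k)$.

Write $\mathcal T_s=\otimes_n\mathbf v_s^{(n)}$, and denote the component of $\mathbf v_s^{(n)}$ orthogonal to $\mathbf f^{(n)}$ by $\mathbf h_s^{(n)}+\mathbf b_s^{(n)}$. Scale the factors so that $\mathbf b_s^{(n)}\perp\mathbf h_s^{(n)}$ for $n=2,3$ and $\delta_s=O(\|\mathcal T_s-\mathcal U_s\|)$. Then $\delta^2=O(k)$ and $\delta_\infty=O(c_1/\sqrt k)$. We choose $c_1$ so that Lemma 5.2 applies on every subset of $P_0$, with $\mathbf a_s^{(n)}=\mathbf h_s^{(n)}$.

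*Step 2: the errors are concentrated.* For $0<z\le1$, apply Lemma 5.2 on $\{s\in P_0:\delta_s\le z\}$. The tensor $\mathcal D$ is the projection of $\mathcal E_0$ minus the projected differences with $\delta_s>z$. Each such difference is a sum of rank-one tensors of total norm $O(\delta_s)$. Since $\|\mathcal L\|_\sigma\le15z$, we obtain
$$
\sum_{\delta_s\le z}\delta_s^2\le C_1z\Big(k^3+\sum_{\delta_s>z}\delta_s\Big)
$$
for a constant $C_1\ge1$. Put $\nu=1/(4C_1)$, multiply by $\nu z^{-1-\nu}$, and integrate over $(0,1)$. This gives
$$
\sum_s\delta_s^{2-\nu}-\delta^2\le\frac13\Big(k^3+\sum_s\delta_s^{2-\nu}\Big).
$$
Thus $\sum_s\delta_s^{2-\nu}=O(k^3)$, and so $\sum_{\delta_s\le z}\delta_s^2=O(k^3z^\nu)$.

Fix a constant $\varepsilon\in(0,\varepsilon_0/3)$, sufficiently close to zero for the use of Lemma 5.2 in Step 3. Take $z$ to be a suitable constant multiple of $k^{-3/\nu}$, and remove the $O(k/z^2)$ indices with $\delta_s>z$. The remaining set $P_1$ has small complement in $\mathbb F_p$, and
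$$
\sum_{s\in P_1}\delta_s^2\le\varepsilon^2.
$$
The tensor $\mathcal E_1=\sum_{s\in P_1}(\mathcal T_s-\mathcal U_s)$ has small rank.

We shall use two observations.

(a) For any subspace $W$, at most $5\dim W/\varepsilon^2$ of the vectors $\mathbf h_s^{(n)}$ have a projection onto $W$ of norm greater than $\varepsilon$. This follows from $\mathbf H_n\preceq5\mathbf I$.

(b) Let $S\subset P_1$ have small size. Let $W$ be spanned by $\mathbf f^{(n)}$ and, for each $t\in S$, one of $\mathbf x_t^{(n)}$ and $\mathbf v_t^{(n)}$. Then, for $s\notin S$, the projection of $\mathbf h_s^{(n)}$ onto $W$ has norm at most $3\varepsilon$.

To verify (b), remove the $\mathbf f^{(n)}$-components from the chosen vectors and make them the columns of a matrix $\mathbf Z$. It differs from $[\mathbf h_t^{(n)}]_{t\in S}$ by a matrix of norm at most $\varepsilon$. Since $|S|\le p^{1/6}$, Lemma 4.1 shows that the least singular value of $\mathbf Z$ is at least $1-\varepsilon-o(1)$, and that $\|\mathbf Z^T\mathbf h_s^{(n)}\|\le\varepsilon+o(1)$. This proves (b).

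*Step 3: equality after projection.* Let $W_1$ be spanned by $\mathbf f^{(1)}$ and the mode-$1$ fibers of $\mathcal E_1$. Let $S_1\subset P_1$ be the exceptional set in (a) for $W_1$. Its size is small. Put $P_2=P_1\setminus S_1$ and
$$
W_2=\operatorname{span}\{\mathbf f^{(2)},\ \mathbf x_t^{(2)}:t\in S_1\},\qquad
W_3=\operatorname{span}\{\mathbf f^{(3)},\ \mathbf v_t^{(3)}:t\in S_1\}.
$$
Let $\Pi_n$ project onto $W_n^\perp$. Then $\Pi_1$ annihilates $\mathcal E_1$. For $t\in S_1$, the map $\Pi_2$ annihilates $\mathcal U_t$ and the map $\Pi_3$ annihilates $\mathcal T_t$. Therefore
$$
\sum_{s\in P_2}\big(\otimes_n\Pi_n\mathbf v_s^{(n)}-\otimes_n\Pi_n\mathbf x_s^{(n)}\big)=0.
$$
By (b) and Lemma 5.1, the family $(\Pi_n\mathbf x_s^{(n)})_{s\in P_2}$ is regular. Rescale the factors of $\mathcal T_s$, for $s\in P_2$, to meet the orthogonality assumption of Lemma 5.2 for this family. The total perturbation is $O(\varepsilon)$. The lemma applies with $\mathcal D=0$ and yields
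$$
\Pi_n\mathbf v_s^{(n)}=\Pi_n\mathbf x_s^{(n)}\qquad(s\in P_2,\ n=1,2,3).\tag{10}
$$

*Step 4: removing the projections.* Fix $n$, and let $l<m$ be the other two modes. Apply only $\Pi_l$ and $\Pi_m$ to $\sum_{s\in P_2}(\mathcal T_s-\mathcal U_s)$, which has small rank. By (10), the result, with its modes reordered, is
$$
\mathcal E_2=\sum_{s\in P_2}(\mathbf v_s^{(n)}-\mathbf x_s^{(n)})\otimes\Pi_l\mathbf x_s^{(l)}\otimes\Pi_m\mathbf x_s^{(m)}.
$$
Enlarge $W_l$ by the mode-$l$ fibers of $\mathcal E_2$, and let $S_2\subset P_2$ be the exceptional set in (a) for the enlarged space. Its size is small. Then enlarge $W_m$ by the $\mathbf x_t^{(m)}$ with $t\in S_2$. The new projections satisfy
$$
\sum_{s\in P_2\setminus S_2}(\mathbf v_s^{(n)}-\mathbf x_s^{(n)})\otimes\Pi_l'\mathbf x_s^{(l)}\otimes\Pi_m'\mathbf x_s^{(m)}=0.
$$
Since $m\neq1$, observation (b) applies to the enlarged $W_m$, with $S=S_1\cup S_2$. Apply Lemma 5.1, using $\mathbb R\mathbf f^{(n)}$ as the subspace in mode $n$. It shows that the products $\Pi_l'\mathbf x_s^{(l)}\otimes\Pi_m'\mathbf x_s^{(m)}$ in the last sum are independent. Hence $\mathbf v_s^{(n)}=\mathbf x_s^{(n)}$ on $P_2\setminus S_2$.

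Doing this for $n=1,2,3$ gives $\mathcal T_s=\mathcal U_s$ outside a set of small size. ∎

### 5.3 Proof of Theorem 3.3

We return to the original $N$ modes. Let $(\mathcal V_t)$ be as in Proposition 5.3. Let $S$ consist of those $s$ for which neither $\mathcal U_s$ nor $-\mathcal U_s$ occurs in this list. Let $T$ index the members that are not of the form $\pm\mathcal U_s$. We must show that both sets are empty.

Suppose not, and put $K=|S|+|T|$. Then $1\le K\le p^{1/5}$. Cancelling the common terms gives
$$
\sum_{s\in S}\mathcal U_s=\sum_{t\in T}\sigma_t\mathcal V_t.\tag{11}
$$
Each of the $K$ unit rank-one tensors in (11) is orthogonal to $\mathcal U_a$ for all $a\notin S$. The zero sets of its factors therefore cover $\mathbb F_p\setminus S$. They have sizes at most $I_n-1$, and these bounds sum to $p-1$. So its zero set in mode $n$ has at least $I_n-K$ elements.

In each mode, consider the indexed family of these $K$ factors. Call two members *equivalent* if they have the same index or belong to a common minimal dependent subfamily. The equivalence classes are the connected components of the associated matroid, and their spans form a direct sum [14, Chapter 4]. By Lemma 4.3,
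$$
\text{equivalent factors in mode $n$ have at least }I_n-3p^{9/10}\text{ common zeros.}\tag{12}
$$
The zero set of $\mathbf u_s^{(n)}$ is $\Gamma_n(s)$. By (2) and (12), the vectors $\mathbf u_s^{(n)}$ with $s\in S$ are pairwise inequivalent.

For $s\in S$, let $T_s$ consist of those $t\in T$ for which every factor of $\mathcal V_t$ is equivalent to the corresponding factor of $\mathcal U_s$. These sets are disjoint. Decomposing (11) according to the direct sums in all modes gives
$$
\mathcal U_s=\sum_{t\in T_s}\sigma_t\mathcal V_t\qquad(s\in S).\tag{13}
$$
Since the $\mathcal V_t$ are orthogonal, it follows that $\mathcal V_t\perp\mathcal U_s$ whenever $t\notin T_s$. No rank-one tensor is orthogonal to all the $\mathcal U_a$, so the sets $T_s$ cover $T$. In particular, $S$ is nonempty.

Fix $s\in S$. For $t\in T_s$, the tensor $\mathcal V_t$ is orthogonal to every $\mathcal U_a$ except $\mathcal U_s$. Its zero sets therefore omit $s$ and have sizes exactly $I_n-1$. By (12), the zero set in mode $n$ has at most $3p^{9/10}\le I_n/100$ elements outside $\Gamma_n(s)$.

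Lemma 4.4 now shows that two tensors indexed by $T_s$ cannot be orthogonal in any mode. Hence $|T_s|\le1$. By (13), some $\mathcal V_t$ equals $\pm\mathcal U_s$, contrary to $s\in S$. This proves the theorem with $R=p$. ∎

## 6 Conclusion

Orthogonality guarantees that a best approximation exists, but it does not guarantee progress when more terms are allowed. In every order $N\ge3$, and for infinitely many $R$, there is an open set of tensors whose optimal error is positive and unchanged from $R$ to $R+\lfloor R^\kappa\rfloor$ terms. Near the tensors constructed here, orthogonal rank skips all the values $R+1,\ldots,R+\lfloor R^\kappa\rfloor$.

Two questions remain. The first is the greatest possible length of such an interval. We have not optimized $\kappa$, and Proposition 3.2 gives only the upper bound $O(R^{N-1})$. The second is how early such an interval can begin. Our examples are large and have $R=1+\sum_n(I_n-1)$. We do not know whether $e_R=e_{R+1}>0$ can hold on an open set when $R\le\sum_n(I_n-1)$.

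## References

[1] N. Alon and L. Lovász. Unextendible product bases. *J. Combin. Theory Ser. A*, 95:169–179, 2001.

[2] C. H. Bennett, D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin, and B. M. Terhal. Unextendible product bases and bound entanglement. *Phys. Rev. Lett.*, 82:5385–5388, 1999.

[3] B. C. Berndt, R. J. Evans, and K. S. Williams. *Gauss and Jacobi Sums*. Wiley, 1998.

[4] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 30:1084–1127, 2008.

[5] D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin, and B. M. Terhal. Unextendible product bases, uncompletable product bases and bound entanglement. *Comm. Math. Phys.*, 238:379–410, 2003.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] E. Hecke. Eine neue Art von Zetafunktionen und ihre Beziehungen zur Verteilung der Primzahlen II. *Math. Z.*, 6:11–51, 1920.

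[8] T. G. Kolda. Orthogonal tensor decompositions. *SIAM J. Matrix Anal. Appl.*, 23:243–255, 2001.

[9] T. G. Kolda. A counterexample to the possibility of an extension of the Eckart–Young low-rank approximation theorem for the orthogonal rank tensor decomposition. *SIAM J. Matrix Anal. Appl.*, 24:762–767, 2003.

[10] Q. Li, A. Prater, L. Shen, and G. Tang. A super-resolution framework for tensor decomposition. arXiv:1602.08614.

[11] R. Lidl and H. Niederreiter. *Finite Fields*, 2nd edition. Cambridge University Press, 1997.

[12] L. Lovász, M. Saks, and A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.*, 114/115:439–454, 1989.

[13] O. Mickelin and S. Karaman. Optimal orthogonal approximations to symmetric tensors cannot always be chosen symmetric. arXiv:1906.06407.

[14] J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.

[15] Á. Ribot. Unifying singular value decompositions of tensors via aligned orthogonality. arXiv:2608.03202.

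[16] N. D. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of $N$-way arrays. *J. Chemometrics*, 14:229–239, 2000.

[17] P. Stevenhagen and H. W. Lenstra, Jr. Chebotarëv and his density theorem. *Math. Intelligencer*, 18(2):26–37, 1996.

[18] N. Vannieuwenhoven, J. Nicaise, R. Vandebril, and K. Meerbergen. On generic nonexistence of the Schmidt–Eckart–Young decomposition for complex tensors. *SIAM J. Matrix Anal. Appl.*, 35:886–903, 2014.

[19] C. Zeng. Rank properties and computational methods for orthogonal tensor decompositions. arXiv:2103.07053.
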